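# A Short Coupling Proof of Privacy Amplification for Majority Ensembling

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of releasing the majority of $K$ differentially private votes. Jiang, Zhang and Joshi (2024) proved that, for i.i.d. $\epsilon$-differentially private votes, a budget of $m\epsilon$ pays for the majority of $2m-1$ of them, about twice the number that simple composition allows. Their proof maximizes a two-variable polynomial through a chain of nine lemmas. We replace this analysis with a one-paragraph coupling: a majority of $2m-1$ votes is decided by $m$ agreeing votes, and each of these survives a change of dataset with probability at least $e^{-\epsilon}$. The proof is self-contained, uses no derivatives or binomial identities, and does not need the votes to be identically distributed. Applied twice, the same coupling shows that the majority of $2m-1$ independent $(\epsilon,\Delta)$-differentially private votes is $(m\epsilon,\,1-(1-\Delta)^m)$-differentially private.

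## 1 Introduction

Differential privacy (DP) limits how far one entry of a dataset can move the output distribution of an algorithm (Dwork et al., 2006). In private prediction, the output is often a single label on which several models have voted (Papernot et al., 2017; Dwork & Feldman, 2018). When each model is already private, one wants to know what it costs to announce the winner. Jiang et al. (2024) formalized this question, which we state here for an integer allowance, the setting of their theorem.

**Problem 1.1 (Private Majority Ensembling).** Let $K$ be odd, and let $M_1,\dots,M_K$ be $(\epsilon,\Delta)$-DP mechanisms with outputs in $\{0,1\}$ and independent internal randomness. On a dataset $\mathcal D$ they cast votes $S_i\sim M_i(\mathcal D)$. Given a privacy allowance $m\in\{1,\dots,K\}$ and $0\le\Delta\le\delta<1$, approximate the majority of the votes by an $(m\epsilon,\delta)$-DP algorithm.

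Suppose $\delta=\Delta=0$. Simple composition permits releasing $m$ of the votes, and hence their majority. The main theorem of Jiang et al. (2024, Theorem 4.1) says that for i.i.d. mechanisms one may take the majority of $2m-1$ randomly chosen votes instead. Once $m\ge\frac{K+1}{2}$, one may release the exact majority.

The authors give an intuitive reason for this: a majority rests on only about half of the votes. Their proof, however, is analytic. It shows, by a long study of gradients, that the worst case occurs as the probability of voting $1$ tends to zero. Can the intuitive reason itself be made into a proof?

### 1.1 Our Contributions

It can, by generating the votes on two adjacent datasets from the same random numbers.

**A Short Proof of Amplification by 2.** We prove the theorem of Jiang et al. in full, with the same algorithm and noise function, for every $K$, $m$ and $\epsilon$ (Theorem 4.1). We check that the algorithm is a subsampled majority (Lemma 3.1) and then apply one coupling (Lemma 4.2). Both ranges of $m$ and both output values are handled together. The complete argument is in Appendices A and B and relies on no cited result.

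**Non-identical Mechanisms.** The coupling never compares one mechanism with another. The assumption of identical distributions can therefore be dropped with no extra work.

**Approximate Differential Privacy.** Jiang et al. describe the extension of their theorem to $\delta>0$ as difficult, and treat that case by numerical optimization. Two applications of our lemma give the extension with $\delta=1-(1-\Delta)^m$ (Theorem 5.1). The main proof does not depend on this addition.

## 2 Background

### 2.1 Related Work

**The Original Proof.** Jiang et al. (2024, Lemma 3.4 and Appendix B) express privacy as an upper bound on a polynomial in $(p,p')$, the probabilities of voting $1$ on two adjacent datasets. They confine its maximum to two sides of a quadrilateral and differentiate along each side, separately for large and small $m$. The small case also uses a recurrence for binomial expectations and a hypergeometric identity proved by induction. We keep only their observation that the algorithm is a subsampled majority, and we prove it again. We know of no later proof of the theorem.

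**Monotone Families with Small Minimal Sets.** The closest earlier result comes from the study of thresholds. Let $\mu_p(\mathcal F)$ be the probability that a random set, containing each element independently with probability $p$, belongs to an upward-closed family $\mathcal F$. Friedgut, Kahn and Shikhelman (2015, Theorem 2.1 of the arXiv version) show that $\mu_p(\mathcal F)/p^k$ is non-increasing in $p$ when all minimal members of $\mathcal F$ have size at most $k$. They credit the statement and its proof to Riordan.

That paper does not discuss privacy, but its theorem implies the identically distributed case of our Lemma 4.2, and so already offers a much shorter route than the original one. This route proves the Margulis–Russo derivative formula, bounds the expected number of pivotal elements, and differentiates the quotient. For the majority of i.i.d. bits, the same monotonicity can also be obtained from the classical beta-integral or negative-binomial formula for a binomial tail. Our proof needs no formula for the probability or for its derivative, because it compares the two datasets directly.

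**Couplings.** Realizing different product measures with shared uniform variables is standard in percolation, where it underlies "sprinkling" arguments (see Grimmett, 1999). In differential privacy, Feldman, McMillan and Talwar (2021) analyze shuffling by letting a private mechanism on one input imitate its behavior on another with probability of order $e^{-\epsilon}$. Setting aside a probability mass $\Delta$ to handle approximate privacy is also familiar from composition theorems (Kairouz et al., 2015; Murtagh & Vadhan, 2016). These devices are not new. Our contribution is to use them on the votes that decide a majority.

### 2.2 Preliminaries

**Definition 2.1 (Differential Privacy; see Dwork & Roth, 2014).** Let $\epsilon,\delta\ge0$. A mechanism $M$ is $(\epsilon,\delta)$-DP if
$$\Pr[M(\mathcal D)\in E]\le e^{\epsilon}\Pr[M(\mathcal D')\in E]+\delta$$
for every ordered pair of adjacent datasets $\mathcal D,\mathcal D'$ and every set $E$ of outputs. When $\delta=0$ we write $\epsilon$-DP.

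For binary outputs, only the sets $E=\{0\}$ and $E=\{1\}$ need to be checked.

**Notation.** Let $[K]=\{1,\dots,K\}$, and let $g$ be the majority function on any odd number of bits. The vote vectors on adjacent datasets $\mathcal D$ and $\mathcal D'$ are $\mathcal S=(S_i)_{i\in[K]}$ and $\mathcal S'=(S_i')_{i\in[K]}$. For $J\subseteq[K]$, write $\mathcal S_J=(S_i)_{i\in J}$. Throughout,
$$r=\min\Big\{m,\ \frac{K+1}{2}\Big\}.$$

## 3 Private Majority by Subsampling

Jiang et al. state their theorem for the following algorithm, which they call Data-dependent Randomized Response Majority.

> **Algorithm 1: $\mathsf{DaRRM}_\gamma$ (Jiang et al., 2024)**
>
> *Input:* mechanisms $M_1,\dots,M_K$, a dataset $\mathcal D$, and a noise function $\gamma:\{0,\dots,K\}\to[0,1]$.
>
> 1. Collect the votes $S_i\sim M_i(\mathcal D)$, and let $l$ be the number of ones.
> 2. With probability $\gamma(l)$, return $g(\mathcal S)$. Otherwise return a fair random bit.

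**The Noise Function.** Their "double subsampling" function $\gamma_{DSub}$ is identically $1$ if $m\ge\frac{K+1}{2}$. If $m\le\frac{K-1}{2}$, it is
$$
\gamma_{DSub}(l)=\begin{cases}1-2h(l), & l\le\frac{K-1}{2},\\[2pt] 2h(l)-1, & l\ge\frac{K+1}{2},\end{cases}
\qquad\text{where}\quad
h(l)=\sum_{i=m}^{2m-1}\frac{\binom{l}{i}\binom{K-l}{2m-1-i}}{\binom{K}{2m-1}}.
$$

The two cases describe a single procedure (compare their Lemma 3.1). The verification is in Appendix A.

**Lemma 3.1 (Subsampling Form).** *The function $\gamma_{DSub}$ takes values in $[0,1]$. On every dataset, the output of $\mathsf{DaRRM}_{\gamma_{DSub}}$ is distributed as $g(\mathcal S_{\mathcal J})$, where $\mathcal J$ is a uniformly random subset of $[K]$ of size $2r-1$, independent of the votes.*

## 4 Privacy Amplification by Coupling

**Theorem 4.1 (Privacy Amplification by 2).** *In Problem 1.1 with $\delta=\Delta=0$, the algorithm $\mathsf{DaRRM}_{\gamma_{DSub}}$ is $m\epsilon$-DP for every $m\in[K]$. The mechanisms need not be identically distributed.*

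**Interpretation.** The case of identically distributed mechanisms is exactly Theorem 4.1 of Jiang et al. (2024). The algorithm takes the majority of $2r-1$ votes and is charged for only $r$ of them.

**Intuition.** Suppose the subsample elects $b$ on $\mathcal D$, and mark $r$ of the votes for $b$. We can pass to $\mathcal D'$ in such a way that each marked vote stays unchanged, independently, with probability at least $e^{-\epsilon}$. If all of them stay, then $b$ wins again, whatever the other votes do. The next lemma makes this precise. Appendix B proves it and deduces the theorem.

**Lemma 4.2 (Survival of a Majority).** *Let $X$ and $Y$ each be a vector of $2r-1$ independent bits. Let $b\in\{0,1\}$ and $\lambda\in[0,1]$. If $\Pr[Y_i=b]\ge\lambda\Pr[X_i=b]$ for every $i$, then*
$$\Pr[g(Y)=b]\ \ge\ \lambda^r\,\Pr[g(X)=b].$$

## 5 Extending to Approximate Differential Privacy

The saving applies to the failure probability as well. The proofs for this section are in Appendix C.

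**Theorem 5.1 (Amplification under Approximate Privacy).** *In Problem 1.1, the algorithm $\mathsf{DaRRM}_{\gamma_{DSub}}$ is $\big(r\epsilon,\ 1-(1-\Delta)^r\big)$-DP. In particular, it is $(m\epsilon,\delta)$-DP whenever $\delta\ge1-(1-\Delta)^m$.*

**Interpretation.** The simulations of Jiang et al. (2024, Section 6.1) use $\delta=1-(1-\Delta)^m$ and a baseline that subsamples $m$ votes. By Theorem 5.1, subsampling $\min\{2m-1,K\}$ votes meets the same guarantee. We make no claim that $\gamma_{DSub}$ maximizes utility, which is the purpose of their optimization framework.

**Intuition.** We introduce a third, auxiliary vector of votes. Lemma 4.2 compares it with the votes on $\mathcal D'$ when it elects $b$, and with the votes on $\mathcal D$ when it elects $1-b$. Adding the two comparisons eliminates the auxiliary vector.

The parameters are sharp in the following sense. Part (a) is the limiting example that Jiang et al. use to motivate their theorem.

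**Lemma 5.2 (Sharpness).**

*(a) Let $\Delta=0$ and $0\le\epsilon'<r\epsilon$. There are i.i.d. $\epsilon$-DP mechanisms for which $\mathsf{DaRRM}_{\gamma_{DSub}}$ is not $\epsilon'$-DP.*

*(b) Let $K=2r-1$ and $0\le\delta<1-(1-\Delta)^r$. There are independent $(\epsilon,\Delta)$-DP mechanisms whose majority is not $(\epsilon',\delta)$-DP for any finite $\epsilon'$.*

## 6 Conclusion

The factor of 2 in private majority ensembling has an elementary cause: to keep a winner, it is enough to keep a bare majority of the votes on its side. One coupling turns this observation into a complete proof of the theorem of Jiang et al. The same coupling removes the assumptions of identical distributions and pure differential privacy.

## A Details of Section 3: Private Majority by Subsampling

**Proof of Lemma 3.1.** If $m\ge\frac{K+1}{2}$, then $\gamma_{DSub}\equiv1$ and $\mathcal J=[K]$, so both procedures return $g(\mathcal S)$.

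Otherwise $r=m$. Fix a vote vector with $l$ ones. The $i$-th term of $h(l)$ is the probability that $\mathcal J$ selects exactly $i$ ones, so $h(l)$ is the probability that $g(\mathcal S_{\mathcal J})=1$. Changing a vote from $0$ to $1$ cannot lower this probability, and flipping all votes flips the majority. Thus $h$ is non-decreasing and $h(l)+h(K-l)=1$. It follows that $h(l)\le\frac12$ for $l<\frac K2$ and $h(l)\ge\frac12$ for $l>\frac K2$, so $\gamma_{DSub}(l)\in[0,1]$.

Algorithm 1 returns $1$ with probability $\frac12(1-\gamma_{DSub}(l))$ if $l<\frac K2$, and $\frac12(1+\gamma_{DSub}(l))$ if $l>\frac K2$. In both cases this equals $h(l)$. $\square$

## B Details of Section 4: Privacy Amplification by Coupling

### B.1 Proof of Lemma 4.2

Put $x_i=\Pr[X_i=b]$ and $y_i=\Pr[Y_i=b]$. Draw $U_1,\dots,U_{2r-1}$ independently and uniformly from $[0,1)$, and let
$$A=\{i:U_i<x_i\},\qquad B=\{i:U_i<y_i\}.$$
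Then $A$ is distributed as $\{i:X_i=b\}$, and $B$ as $\{i:Y_i=b\}$. Condition on any possible value of $A$ with $|A|\ge r$. The variables $U_i$ with $i\in A$ are now independent and uniform on $[0,x_i)$. So the elements of $A$ belong to $B$ independently, each with probability $\min\{1,y_i/x_i\}\ge\lambda$. With probability at least $\lambda^r$, the first $r$ of them all belong to $B$. Hence
$$\Pr[g(Y)=b]=\Pr[|B|\ge r]\ \ge\ \lambda^r\Pr[|A|\ge r]=\lambda^r\Pr[g(X)=b].\qquad\square$$

### B.2 Proof of Privacy Amplification (Theorem 4.1)

Fix adjacent datasets $\mathcal D,\mathcal D'$ and an output $b$. Since $M_i$ is $\epsilon$-DP, we have $\Pr[S_i'=b]\ge e^{-\epsilon}\Pr[S_i=b]$. For every $J\subseteq[K]$ of size $2r-1$, Lemma 4.2 with $\lambda=e^{-\epsilon}$ therefore gives
$$\Pr[g(\mathcal S_J)=b]\ \le\ e^{r\epsilon}\Pr[g(\mathcal S'_J)=b]\ \le\ e^{m\epsilon}\Pr[g(\mathcal S'_J)=b].$$
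Average over $J$ and apply Lemma 3.1. $\square$

## C Details of Section 5: Extending to Approximate Differential Privacy

### C.1 Proof of Theorem 5.1

Fix adjacent datasets $\mathcal D,\mathcal D'$, an output $b$, and a set $J\subseteq[K]$ of size $2r-1$. Put $x_i=\Pr[S_i=b]$ and $y_i=\Pr[S_i'=b]$, so that $x_i\le e^\epsilon y_i+\Delta$. Let $Z=(Z_i)_{i\in J}$ be independent bits with
$$\Pr[Z_i=b]=z_i:=\frac{\max\{x_i-\Delta,\,0\}}{1-\Delta}\in[0,1].$$
Then
$$y_i\ge e^{-\epsilon}(1-\Delta)z_i,\qquad 1-x_i\ \ge\ 1-\max\{x_i,\Delta\}=(1-\Delta)(1-z_i).$$
Apply Lemma 4.2 with $X=Z$ twice: once for the value $b$ with $\lambda=e^{-\epsilon}(1-\Delta)$, and once for the value $1-b$ with $\lambda=1-\Delta$. This gives
$$
\begin{aligned}
e^{r\epsilon}\Pr[g(\mathcal S'_J)=b]&\ \ge\ (1-\Delta)^r\Pr[g(Z)=b],\\
1-\Pr[g(\mathcal S_J)=b]&\ \ge\ (1-\Delta)^r\Pr[g(Z)=1-b].
\end{aligned}
$$
The right-hand sides sum to $(1-\Delta)^r$. Adding and rearranging, we obtain
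$$\Pr[g(\mathcal S_J)=b]\ \le\ e^{r\epsilon}\Pr[g(\mathcal S'_J)=b]+1-(1-\Delta)^r.$$
Average over $J$ and apply Lemma 3.1. The last assertion of the theorem follows from $r\le m$. $\square$

### C.2 Proof of Lemma 5.2

In both parts, the domain consists of two adjacent datasets $\mathcal D$ and $\mathcal D'$.

(a) For $0<t\le 1/(1+e^\epsilon)$, let every mechanism vote $1$ with probability $e^\epsilon t$ on $\mathcal D$ and $t$ on $\mathcal D'$. The bound on $t$ gives $1-t\le e^\epsilon(1-e^\epsilon t)$, so each mechanism is $\epsilon$-DP. The majority of $2r-1$ independent bits of mean $p$ equals $1$ with probability $\binom{2r-1}{r}p^r+O(p^{r+1})$ as $p\to0$. By Lemma 3.1, the ratio of the probabilities of output $1$ on $\mathcal D$ and on $\mathcal D'$ tends to $e^{r\epsilon}>e^{\epsilon'}$ as $t\to0$.

(b) Let $r-1$ mechanisms always vote $1$. Let each of the other $r$ vote $1$ with probability $\Delta$ on $\mathcal D$ and never on $\mathcal D'$. All of them are $(0,\Delta)$-DP, and hence $(\epsilon,\Delta)$-DP. Their majority equals $1$ with probability $1-(1-\Delta)^r>\delta$ on $\mathcal D$, and with probability $0$ on $\mathcal D'$. $\square$
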